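\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{\mathbf X}
\newcommand{\Gm}{\mathbf G}
\newcommand{\Id}{\mathbf I}
\newcommand{\tB}{\mathscr B}
\newcommand{\hB}{\hat{\mathscr B}}
\newcommand{\tY}{\mathscr Y}
\newcommand{\tE}{\mathscr E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\Row}{\mathcal R(\mathbf X)}
\newcommand{\av}{\boldsymbol a}
\newcommand{\bv}{\boldsymbol b}
\newcommand{\ev}{\boldsymbol e}
\newcommand{\qv}{\boldsymbol q}
\newcommand{\vv}{\boldsymbol v}
\newcommand{\zv}{\boldsymbol z}
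\newcommand{\eps}{\boldsymbol\varepsilon}
\newcommand{\Dv}{\boldsymbol\Delta}

\title{A Short Proof of Consistent Feature Screening for Tensor Responses
with the Sharp Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trimming a ridge estimator is a convenient way to screen many predictors
against a tensor response. This article concerns the main theorem of
\citet{zhao2026}, which asserts that this procedure, TrimTenRidge, is selection
consistent with an explicit exponential error bound. We give a short,
self-contained proof in which the normal equations are tested against one
vector, and one chain of inequalities controls both the bias and the noise.

The proof gives consistency on the whole parameter range of that theorem, and it
needs no restriction on the number of predictors. It gives the stated
exponential bound, with any constant in the exponent, when the tuning exponents
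satisfy $4\alpha+2\theta<\eta$; for a random design this bound is conditional on
the design. The theorem as printed has neither qualification. We show that it is
false without either one, and that the exponent we obtain is optimal up to a
constant factor among all selection rules.
\end{abstract}

\noindent\textbf{Keywords:} Feature screening $|$ Leverage scores $|$ Ridge
regression $|$ Selection consistency $|$ Tensor regression

\section{Introduction}

Regression problems in imaging and genetics often pair an array-valued response
with far more predictors than observations. In the facial shape study of
\citet{zhao2026}, for example, each of $2{,}342$ participants contributes a
$7{,}160\times3$ response and millions of genetic markers. Their TrimTenRidge
method fits a ridge regression and discards the coefficients below a threshold.

The motivating result is their Theorem 2.2. It says that, outside an event of
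exponentially small probability, the method keeps every coefficient somewhat
above the threshold and drops every coefficient somewhat below it. No sparsity is
assumed. A new proof faces one obstacle: the printed probability bound,
recalled in \eqref{claim} below, is false for some of the parameters that the
theorem allows. We therefore cannot prove the statement verbatim. We prove its
consistency conclusion in full, and its probability bound for exactly those
exponents for which the bound is valid.

In this paper, both conclusions come from one elementary bound on the largest
entry of the estimation error. The contribution has three parts. (1) The proof is
simpler. It uses no singular value decomposition, no formula for the bias or the
covariance, and no tail bound for the norm of a tensor slice. One event gives
both halves of the conclusion. (2) The conclusion is stronger. The error
probability involves the rank of the design in place of the number of predictors,
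so consistency holds however many predictors there are. (3) The exponent is
sharp, which determines the range of validity of the printed bound.

The closest earlier work falls into three groups. 1) Thresholded ridge
regression. The projection onto the row space, the trimmed estimator and the form
of the conclusion are due to \citet[Theorem 2]{shao2012}, for a scalar response
and a limited growth of the dimension. They compute the bias from the singular
value decomposition and bound the variance through the ridge penalty, and
\citet{zhao2026} follow this route. We keep the usual outline of a bias bound, a
tail bound and a union bound. 2) Bounds for single coordinates. The bias bound
that we recover is stated in \citet[Proposition 1]{buhlmann2013}.
\citet{zhang2022} bound the variance through the smallest singular value, as we
do, and prove selection consistency of a debiased ridge estimator with
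polynomially many predictors. Both papers use the singular value decomposition.
3) General tools. Testing a linear equation against a solution of its adjoint is
a standard duality device. So is the use of unequal variances to remove the
dimension from a union bound; see \citet[Lemma 2.3]{vanhandel2017}. Our lower
bound is Le Cam's two-point argument \citep[Chapter 2]{tsybakov2009}. None of
these results is assumed below.

Section 2 sets out the model and states the results. Section 3 gives two
counterexamples to the printed bound, and Section 4 discusses the scope of the
argument. The appendix contains the proofs.

\section{Methodology}

\subsection{Notation and preliminary}

As in \citet{zhao2026}, script letters denote tensors, $\tB_{:ij}$ is a fiber and
$\tB_{k::}$ is a slice. We write $\|\cdot\|$ for the Euclidean norm,
$\|\cdot\|_\infty$ for the largest absolute entry, and
\[
\cM_{\tB,t}=\{(k,i,j):|\tB_{kij}|>t\}.
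\]
For a nonzero $n\times p$ matrix $\X$, let $\Row$ be its row space,
$r\leqslant\min(n,p)$ its rank, and $\lambda_1$ the smallest positive eigenvalue
of $\X^T\X$. Thus $\|\X\vv\|^2\geqslant\lambda_1\|\vv\|^2$ for $\vv\in\Row$.
Throughout, $n\geqslant3$ and $\ell_n=\log\log n$.

We use two elementary inequalities. If $\nu>0$ and
$\mathbb Ee^{sZ}\leqslant e^{\nu s^2/2}$ for all real $s$, then Markov's
inequality with $s=\pm t/\nu$ gives
\begin{equation}\label{tail}
P(|Z|>t)\leqslant2e^{-t^2/(2\nu)},\qquad t>0.
\end{equation}
Also,
\begin{equation}\label{scalar}
e^{-x/w}\leqslant we^{-x},\qquad x\geqslant1,\quad 0<w\leqslant1,
\end{equation}
because $x(1/w-1)\geqslant1/w-1\geqslant\log(1/w)$.

\subsection{Ridge regression model for tensor response}

Let $\tY,\tE\in\mathbb R^{n\times d_1\times d_2}$ and
$\tB\in\mathbb R^{p\times d_1\times d_2}$, and put $d=d_1d_2$. Written fiber by
fiber, model (2) of \citet{zhao2026} is
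\begin{equation}\label{model}
\tY_{:ij}=\X\tB_{:ij}+\tE_{:ij},\qquad \tB_{:ij}\in\Row.
\end{equation}
Here $\tB$ is the projection of the regression coefficient onto the row space, so
it is fixed once $\X$ is given. The error fibers are sub-Gaussian with variance
proxy $\sigma^2>0$:
\begin{equation}\label{subg}
\mathbb E[\exp(\zv^T\tE_{:ij})\mid\X]\leqslant\exp(\sigma^2\|\zv\|^2/2),
\qquad\zv\in\mathbb R^n.
\end{equation}
This holds in particular if, given $\X$, the entries of each fiber are
independent, centered and sub-Gaussian with that proxy. Different fibers may be
dependent. The ridge estimator with penalty $h>0$ is
\[
\hB_{:ij}=\Gm^{-1}\X^T\tY_{:ij},\qquad \Gm=\X^T\X+h\Id_p.
\]
The quantities $p,d_1,d_2,\X,\tB$ may vary with $n$, subject to the two
conditions of \citet{zhao2026}:
\begin{itemize}
\item Condition (C1): $\lambda_1^{-1}=O_P(n^{-\eta})$, where $\eta\leqslant1$.
\item Condition (C2): $L:=\max_{i,j}\|\tB_{:ij}\|\leqslant Kn^\tau$, where $K$ is
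a constant and $0<\tau<\eta$.
\end{itemize}
The following bound holds for each $n$ and needs neither condition.

\begin{lemma}\label{lem}
Under \eqref{model} and \eqref{subg}, for all $h>0$ and $x>0$,
\[
P\Bigl(\|\hB-\tB\|_\infty>\frac{hL}{\lambda_1}
+\sigma\sqrt{\frac{2x}{\lambda_1}}\ \Big|\ \X\Bigr)\leqslant3rd\,e^{-x}.
\]
\end{lemma}

\subsection{Variable selection by trimming the ridge regression estimator}

Fix constants $C,M_2>0$ and exponents $\alpha,\theta$, and set
\begin{equation}\label{tuning}
a_n=Cn^{-\alpha},\qquad u_n=1+\ell_n^{-1},\qquad h=M_2a_n^{-2}\ell_nn^\theta,
\qquad 0<\alpha<\frac{\eta-\tau-\theta}{3}.
\end{equation}
TrimTenRidge selects the set $\cM_{\hB,a_n}$, and it succeeds on the event
\[
\cS_n=\{\cM_{\tB,a_nu_n}\subset\cM_{\hB,a_n}\subset\cM_{\tB,a_n/u_n}\}.
\]
Theorem 2.2 of \citet{zhao2026}, read for large $n$ and some constant $c_1>0$,
asserts that
\begin{equation}\label{claim}
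P(\cS_n^c)\leqslant\pi_n:=
4p\exp\Bigl\{-\frac{c_1n^{2\theta+2\alpha}}{2d^2\sigma^2}\Bigr\},
\end{equation}
and hence that selection is consistent when $\pi_n\to0$.

To cover random designs, let $\Lambda_n=\{\lambda_1\geqslant n^\eta/\log n\}$.
Condition (C1) gives $P(\Lambda_n)\to1$.

\begin{theorem}\label{thm}
Assume \eqref{model}, \eqref{subg}, \eqref{tuning}, (C1) and (C2), and fix any
$c_1>0$.
\begin{enumerate}
\item For all large $n$, on $\Lambda_n$,
\[
P(\cS_n^c\mid\X)\leqslant
3rd\exp\Bigl\{-\frac{\lambda_1a_n^2}{8\sigma^2(1+\ell_n)^2}\Bigr\}.
\]
\item If $4\alpha+2\theta<\eta$, then $P(\cS_n^c\mid\X)\leqslant\pi_n$ on
$\Lambda_n$ for all large $n$.
\item $P(\cS_n)\to1$ whenever $\pi_n\to0$. More generally, $P(\cS_n)\to1$ for
arbitrary $p$ if $\log d=O(n^\xi)$ for some $0<\xi<\eta-2\alpha$.
\end{enumerate}
In parts 1 and 2, the required size of $n$ does not depend on $p$, $d$ or $\X$.
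\end{theorem}

Suppose the design is deterministic, or more generally that
$n^\eta/\lambda_1$ is bounded by a constant almost surely. Then $P(\Lambda_n)=1$
for large $n$, and part 2 gives exactly \eqref{claim}. Part 3 contains the
consistency conclusion of \citet{zhao2026} with no added hypothesis.

Exact recovery of the support $\mathcal I_*=\cM_{\tB,0}$ follows when the nonzero
coefficients are large enough, because the two outer sets in $\cS_n$ then both
equal $\mathcal I_*$.

\begin{corollary}
In the setting of part 3, suppose that every nonzero entry of $\tB$ exceeds
$a_nu_n$ in absolute value. Then $P(\cM_{\hB,a_n}=\mathcal I_*)\to1$.
\end{corollary}

Corollary 2.3 of \citet{zhao2026} states no lower bound on the nonzero entries.
One is needed, since for large $n$ an entry equal to $a_n/2$ is discarded on
$\cS_n$.

\subsection{Tuning parameters and the best possible exponent}

The exponent in part 1 does not involve $h$. The next result shows that no other
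penalty, and no other method, can improve it by more than a constant factor. It
is not used in the proof of Theorem \ref{thm}.

Let $d=1$ and $p\geqslant n$, let $\ev_1,\dots,\ev_n$ be the standard basis of
$\mathbb R^n$, and take
\begin{equation}\label{design}
\X=\sqrt\lambda\,(\ev_1,\ev_2,\dots,\ev_n,\ev_n,\dots,\ev_n),
\qquad\tE\sim N(\mathbf 0,\sigma^2\Id_n).
\end{equation}
The scale $\lambda>0$ may be random, and is independent of $\tE$. Since
$\X\X^T=\lambda\operatorname{diag}(1,\dots,1,p-n+1)$, we have $\lambda_1=\lambda$.

\begin{proposition}\label{prop}
Under \eqref{model} and \eqref{design}, for every selection rule
$\widehat{\cM}=\widehat{\cM}(\X,\tY)$ there is a nonrandom $\tB\in\Row$ with
$\|\tB\|\leqslant a_n(1+2/\ell_n)$ such that
\[
1-P(\cM_{\tB,a_nu_n}\subset\widehat{\cM}\subset\cM_{\tB,a_n/u_n})\geqslant
\frac17\,\mathbb E\exp\Bigl\{-\frac{9\lambda_1a_n^2}{4\sigma^2\ell_n^2}\Bigr\}.
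\]
\end{proposition}

\section{Counterexamples}

This section shows that both qualifications in part 2 of Theorem \ref{thm} are
necessary. We use \eqref{design} with $p=2n$ and the tuning \eqref{tuning}. The
coefficients supplied by Proposition \ref{prop} tend to zero, so (C2) holds.

\subsection{Setting 1: deterministic design}

Suppose $4\alpha+2\theta\geqslant\eta$, and take $\lambda=n^\eta$. Since
$\eta>3\alpha+\theta$, we have $\theta+\alpha>0$. Proposition \ref{prop} gives
coefficients for which
\[
P(\cS_n^c)\geqslant
\frac17\exp\Bigl\{-\frac{9C^2n^{\eta-2\alpha}}{4\sigma^2\ell_n^2}\Bigr\}
=\exp\{-o(n^{2\theta+2\alpha})\}.
\]
This exceeds $\pi_n$ for all large $n$, whatever the constant $c_1>0$. Hence,
among the exponents allowed by \eqref{tuning}, \emph{the bound \eqref{claim} is
valid for all deterministic designs, coefficients and errors satisfying the
hypotheses if and only if $4\alpha+2\theta<\eta$.}

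One instance can be checked without the proposition. Take $\eta=1$,
$\tau=\alpha=0.1$, $\theta=0.5$ and $\tB=0$. Then $h=o(n)$, and the first ridge
coefficient $\sqrt n\,\tE_1/(n+h)$ is centered normal with variance
$(1+o(1))\sigma^2/n$. It exceeds $a_n=Cn^{-0.1}$ with probability at least
$\exp\{-O(n^{0.8})\}$, whereas $\pi_n=8n\exp\{-c_1n^{1.2}/(2\sigma^2)\}$.

The discrepancy comes from one step in the appendix of \citet{zhao2026}. The rows
$\av_k^T$ of $\Gm^{-1}\X^T$ are shown there to satisfy
$\|\av_k\|^4\leqslant h^{-2}$. The factor $h^{-2}$ is then used in a tail bound
that calls for $\|\av_k\|^2\leqslant h^{-1}$. With $h^{-1}$ in its place, that
argument gives an exponent of order $n^\theta/\ell_n$ for fixed $d$.

\subsection{Setting 2: random design}

Let $\lambda=1$ with probability $1/n$, and $\lambda=n^\eta$ otherwise. Condition
(C1) holds, and Proposition \ref{prop} gives coefficients with
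$P(\cS_n^c)\geqslant1/(8n)$ for large $n$. This contradicts \eqref{claim}
whenever $\theta+\alpha>0$. An $O_P$ condition alone therefore cannot give an
unconditional exponential bound.

\section{Discussion}

In this paper, the selection theory of TrimTenRidge has been reduced to Lemma
\ref{lem}. The penalty only has to be small enough for the bias to be negligible.
The noise is controlled by $\lambda_1$, and the number of predictors drops out
because the column leverage scores sum to the rank. As in the earlier work, the
target is the projected coefficient $\tB$, and tuning by cross-validation is not
covered.

The theorem of \citet{zhao2026} is stated for entries, while their appendix
thresholds the slice norms $\|\hB_{k::}\|$. For fixed $d$ our proof covers that
version too. Replacing $\delta_n$ by $\delta_n/\sqrt d$ in the proof of Theorem
\ref{thm} bounds the error of every slice by $\delta_n$. This divides the
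exponent in part 1 by $d$ and leaves parts 2 and 3 unchanged.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem}}

Condition on $\X$. We may assume $x\geqslant1$, since otherwise the bound exceeds
one. Let $\qv_k$ be the orthogonal projection of the $k$th coordinate vector of
$\mathbb R^p$ onto $\Row$. The leverage scores $w_k=\|\qv_k\|^2$ are the diagonal
entries of the projection matrix, so $w_k\leqslant1$ and $\sum_kw_k=r$.

Fix $k$ and put $\vv=\Gm^{-1}\qv_k$. The invertible matrix $\Gm$ maps $\Row$ onto
itself, so $\vv\in\Row$ and
\[
\lambda_1\|\vv\|^2\leqslant\|\X\vv\|^2\leqslant\vv^T\Gm\vv=\vv^T\qv_k
\leqslant\|\vv\|\sqrt{w_k}.
\]
This chain gives $\|\vv\|\leqslant\sqrt{w_k}/\lambda_1$, and then
$\|\X\vv\|^2\leqslant w_k/\lambda_1$.

For a fiber $(i,j)$ write $\bv=\tB_{:ij}$, $\eps=\tE_{:ij}$ and
$\Dv=\hB_{:ij}-\bv$. The normal equations read $\Gm\Dv=\X^T\eps-h\bv$. The right
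side lies in $\Row$, hence so does $\Dv$, and
\[
\hB_{kij}-\tB_{kij}=\qv_k^T\Dv=\vv^T\Gm\Dv=(\X\vv)^T\eps-h\vv^T\bv.
\]
The last term is at most $hL/\lambda_1$ in absolute value. If $w_k>0$, then
\eqref{subg}, \eqref{tail} with $\nu=\sigma^2w_k/\lambda_1$, and \eqref{scalar}
give
\[
P\bigl(|(\X\vv)^T\eps|>\sigma\sqrt{2x/\lambda_1}\mid\X\bigr)
\leqslant2e^{-x/w_k}\leqslant2w_ke^{-x}.
\]
If $w_k=0$, then $\vv=\mathbf0$ and this probability is zero. The sum over all
$(k,i,j)$ is at most $2rd\,e^{-x}$. \qed

\subsection*{Proof of Theorem \ref{thm}}

\begin{enumerate}
\item Put $\delta_n=a_n/(1+\ell_n)$. Since $a_n-\delta_n=a_n/u_n$ and
$a_n+\delta_n<a_nu_n$, the event $\cS_n$ occurs whenever
$\|\hB-\tB\|_\infty\leqslant\delta_n$. On $\Lambda_n$, (C2) and \eqref{tuning}
give
\[
\frac{hL}{\lambda_1\delta_n}\leqslant\frac{KM_2}{C^3}\cdot
\frac{\ell_n(1+\ell_n)\log n}{n^{\eta-\tau-\theta-3\alpha}}\leqslant\frac12
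\]
for large $n$. Apply Lemma \ref{lem} with $x=\lambda_1\delta_n^2/(8\sigma^2)$,
for which $\sigma\sqrt{2x/\lambda_1}=\delta_n/2$.

\item Write $\pi_n=4pe^{-y}$, so that $d^2y=c_1n^{2\theta+2\alpha}/(2\sigma^2)$.
We may assume $y\geqslant1$, since otherwise $\pi_n>1$. On $\Lambda_n$,
\[
x\geqslant x_n:=\frac{C^2n^{\eta-2\alpha}}{8\sigma^2(1+\ell_n)^2\log n}.
\]
As $\eta-2\alpha>2\theta+2\alpha$, we have $x_n\geqslant d^2y$ for large $n$. Now
\eqref{scalar} with $w=d^{-2}$ gives
$3rd\,e^{-x}\leqslant3pd\,e^{-d^2y}\leqslant3pe^{-y}\leqslant\pi_n$.

\item By part 1 and $r\leqslant n$, for large $n$ we have
$P(\cS_n^c)\leqslant P(\Lambda_n^c)+3nd\,e^{-x_n}$. This tends to zero under the
stated condition on $d$. If $\pi_n\to0$, then $y\to\infty$, so $\theta+\alpha>0$
and $\log d=O(\log n)$. That condition then holds, because
$\eta-2\alpha>\tau+\theta+\alpha>0$. \qed
\end{enumerate}

\subsection*{Proof of Proposition \ref{prop}}

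Let $\beta_0=a_n/u_n$ and $\beta_1=a_n(1+2/\ell_n)$, so that
$0<\beta_1-\beta_0\leqslant3a_n/\ell_n$. For $m=0,1$, the vector
$\tB=(\beta_m,0,\dots,0)^T$ is proportional to the first row of $\X$ and so lies
in $\Row$. A successful rule must omit the first index when $m=0$ and include it
when $m=1$.

Given $\X$, let $f_m$ be the density of
$\tY\sim N(\sqrt\lambda\,\beta_m\ev_1,\sigma^2\Id_n)$. The two conditional
failure probabilities sum to at least
\[
\int\min(f_0,f_1)=2\int_t^\infty\varphi(s)\,ds,\qquad
t=\frac{\sqrt\lambda\,(\beta_1-\beta_0)}{2\sigma}
\leqslant\frac{3\sqrt\lambda\,a_n}{2\sigma\ell_n},
\]
where $\varphi$ is the standard normal density. Moreover,
\[
\int_t^\infty\varphi(s)\,ds\geqslant\varphi(t+1)
\geqslant\frac{e^{-t^2-1}}{\sqrt{2\pi}}\geqslant\frac{e^{-t^2}}7.
\]
Average over $\lambda$, and choose the value of $m$ with the larger failure
probability. \qed

\begin{thebibliography}{9}

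\bibitem[B\"uhlmann(2013)]{buhlmann2013}
P.~B\"uhlmann. Statistical significance in high-dimensional linear models.
\emph{Bernoulli}, 19(4):1212--1242, 2013.

\bibitem[Shao and Deng(2012)]{shao2012}
J.~Shao and X.~Deng. Estimation in high-dimensional linear models with
deterministic design matrices. \emph{The Annals of Statistics}, 40(2):812--831,
2012.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[van Handel(2017)]{vanhandel2017}
R.~van Handel. On the spectral norm of Gaussian random matrices.
\emph{Transactions of the American Mathematical Society}, 369, 2017.
arXiv:1502.05003.

\bibitem[Zhang and Politis(2022)]{zhang2022}
Y.~Zhang and D.~N. Politis. Ridge regression revisited: debiasing, thresholding
and bootstrap. \emph{The Annals of Statistics}, 50, 2022. arXiv:2009.08071.

\bibitem[Zhao et~al.(2026)]{zhao2026}
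S.~Zhao, Z.~Shang, S.~M. Weinberg, P.~Claes, J.~R. Shaffer, and G.~Fu. A
consistent feature screening approach for tensor responses with applications to
genome-wide facial shape association. arXiv:2607.22437, 2026.

\end{thebibliography}

\end{document}
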